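# When does longitudinal parallel trends force partial linearity? Thresholds under logistic selection on a scalar confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Illenberger, Díaz and Renson (2024) estimate intervention-specific means under a parallel trends assumption that conditions on time-varying covariates. They conjecture that a structural model satisfying this assumption must be partially linear in the unmeasured confounder. Earlier necessity results of this kind require parallel trends for a whole class of selection mechanisms, or assume faithfulness. We study one fixed mechanism, in a class that contains their simulation design. Selection is logistic in the current covariates and in a scalar confounder with an exponential moment. The covariates vary continuously and may respond to treatment, but not to the confounder. If the mean outcome is an arbitrary function of the confounder and the current covariates, we prove that the conjecture is true with three or more follow-up periods and false with two. If the mean outcome also depends on $q$ covariate lags, it is true from $2q+3$ periods on and false with $2q+1$. From $2q+3$ periods on, parallel trends is also equivalent, within this class, to a restriction on the observed data. No number of periods suffices if the covariates may be discrete, if they may depend on the confounder, or if different decisions may depend on different confounders.

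## 1 Introduction

Difference-in-differences (DID) is attractive because its parallel trends assumption tolerates some unmeasured confounding. The familiar example is a confounder that adds the same amount to the outcome in every period. Parallel trends appears to allow much more than this. It imposes only a few moment conditions in each covariate stratum, and a confounder with non-additive effects can satisfy these if its contributions cancel.

Renson et al. (2023) and Shahn et al. (2022) introduced sequential versions of parallel trends that condition on the history of time-varying covariates. Illenberger, Díaz and Renson (2024), henceforth IDR, built efficient, multiply robust estimators of the intervention-specific mean on this assumption. Their simulation uses an additive confounder. Their discussion conjectures informally that a structural model compatible with the assumption has to be partially linear in the unmeasured variables. The answer determines how far beyond the additive model their identification result reaches.

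The closest earlier work is that of Ghanem, Sant'Anna and Wüthrich (2022). They show that if parallel trends is required for *every* mechanism of selection on a fixed effect, then the mean trend cannot depend on that effect. Renson, Dukes and Shahn (2025) derive graphical necessary conditions under linear faithfulness. Roth and Sant'Anna (2023) require parallel trends on every outcome scale. Each of these requirements excludes cancellations that parallel trends itself permits; Rodrigues and Hatfield (2026) illustrate such cancellation in linear models. Marx, Tamer and Tang (2024) study which dynamic choice behaviors are compatible with parallel trends, and Shahn et al. (2022) and Dukes et al. (2026) give sufficient graphical conditions for the sequential assumption. To our knowledge, none of these works derives partial linearity from parallel trends under a single selection mechanism when the outcome function is unrestricted.

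We do so for logistic selection on a scalar confounder with an exponential moment, and continuously varying covariates that the confounder does not affect. Suppose the mean outcome depends only on the confounder and the current covariates. Then three follow-up periods rule out every cancellation, and an explicit example shows that two do not. We also treat outcomes that depend on finitely many covariate lags, proportional hazards selection with a constant frailty coefficient, and probit selection with finitely many latent types.

The argument starts from the fact that old covariates change the distribution of the confounder among units still following the regime. This source of variation is familiar from duration analysis (Elbers and Ridder, 1982; Brinch, 2007). The usual completeness argument (Newey and Powell, 2003) is not enough here, because parallel trends is a quadratic condition on that distribution. Our main step turns it into a linear equation and shows that the equation has only constant solutions.

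Section 2 gives the model and the necessity results. Section 3 gives the counterexamples, Section 4 applies the results to the simulation design of IDR, and Section 5 discusses limitations. Longer proofs are in the appendices.

## 2 Methods

### 2.1 Data

For each unit we observe covariate vectors $W_t$, treatments $A_t$ and outcomes $Y_t$, in that order, at times $t=0,\dots,\tau$. Overbars denote histories. Fix a regime $\overline a^*$ and let $R_t=I(\overline A_t=\overline a_t^*)$. As in the staggered discontinuation design of IDR, $R_0=1$, so there are $\tau$ follow-up periods.

Let $W_t^*$ and $Y_t^*$ be the potential covariates and outcomes under $\overline a^*$. We assume that $W_0=W_0^*$, that $W_t=W_t^*$ when $R_{t-1}=1$, and that $Y_t=Y_t^*$ when $R_t=1$. Nothing is assumed about a unit after it leaves the regime. In particular, treatment may affect later covariates.

### 2.2 Target causal effects and identification

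The target is $\mu_t=\mathbb E[Y_t^*]$. For $1\le k\le t\le\tau$, let PT$(t,k)$ denote the almost sure equality

$$
\mathbb E[Y_t^*-Y_{t-1}^*\mid \overline W_k,R_{k-1}=1]=\mathbb E[Y_t^*-Y_{t-1}^*\mid \overline W_k,R_k=1].
$$

We say that *parallel trends holds* if all these equalities hold. This is the assumption under which IDR identify $\mu_t$, with the covariate history as the adjustment set. Their displayed assumption stops at $k=t-1$, but their derivation of the identifying formula also uses $k=t$, so we include it.

### 2.3 Structural model

**Assumption 1 (One unmeasured confounder).** There are a real random variable $U$ and Uniform$(0,1)$ variables $V_1,\dots,V_\tau$ such that $U,\overline W_\tau^*,V_1,\dots,V_\tau$ are mutually independent and

$$R_k=R_{k-1}\,I\{V_k\le p_k(W_k^*,U)\}.$$

**Assumption 2 (Memory $q$).** Each $Y_t^*$ is integrable and, for an integer $q\ge0$,

$$\mathbb E[Y_t^*\mid U,\overline W_\tau^*,\overline V_\tau]=m_t(W_{t-q}^*,\dots,W_t^*,U),$$

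where arguments with negative indices are dropped.

**Assumption 3 (Selection).** We have $p_k(w,u)=F\{\eta_k(w)+\alpha_ku\}$, with $\eta_k$ measurable and $\alpha_k\ne0$, and one of the following holds:

- (L) $F$ is the logistic distribution function and $\mathbb E[e^{\alpha_1U}]<\infty$.
- (H) $F(s)=\exp(-e^{-s})$ and $\alpha_1=\dots=\alpha_\tau$.
- (P) $F$ is the standard normal distribution function and $U$ takes finitely many values.

**Assumption 4 (Covariate variation).** The law of $\overline W_\tau^*$ has the same null sets as the product of the laws of $W_0^*,\dots,W_\tau^*$. For each $k\ge1$, the law of $\eta_k(W_k^*)$ is not concentrated on a countable set.

Assumption 1 says that $U$ affects treatment but not the potential covariates. Assumption 2 limits how many covariate lags affect the mean outcome, and it excludes selection on outcome shocks. The functions $m_t$ are otherwise arbitrary, and the shocks may be serially dependent. Case (H) of Assumption 3 is the discrete-time proportional hazards model with frailty. Assumption 4 holds, for example, if the covariates have an everywhere positive joint density and each $\eta_k$ is continuous and nonconstant. Time-invariant covariates can be included by reading every statement conditionally on them.

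We call the model *partially linear* if there are functions $b_0,\dots,b_\tau$ and a single function $h$ such that, almost surely,

$$m_t(W_{t-q}^*,\dots,W_t^*,U)=b_t(W_{t-q}^*,\dots,W_t^*)+h(U),\qquad t=0,\dots,\tau.$$

To express parallel trends in this model, fix a covariate history and define the probability measures

$$\nu_0=P_U,\qquad \nu_k(du)\propto\prod_{j=1}^kp_j(w_j,u)\,P_U(du).$$

Let $D_t=m_t-m_{t-1}$ and $D_{t,k}(\overline w_k,u)=\mathbb E[D_t(\overline W_t^*,u)\mid\overline W_k^*=\overline w_k]$, so that $D_{t,k}=D_t$ for $k\ge t$. By Assumptions 1 and 2 and Bayes' rule,

$$
\mathbb E[Y_t^*-Y_{t-1}^*\mid\overline W_k=\overline w_k,R_j=1]=\int D_{t,k}\,d\nu_j,\qquad j\in\{k-1,k\}.\tag{1}
$$

Every $p_k$ is positive, so conditioning on $R_j=1$ does not change the null sets of $\overline W_k^*$. Since $\nu_k\propto p_k\nu_{k-1}$, condition PT$(t,k)$ is equivalent to

$$
\operatorname{Cov}_{\nu_{k-1}}\{D_{t,k}(\overline w_k,U),\,p_k(w_k,U)\}=0\quad\text{for almost every }\overline w_k.\tag{2}
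$$

We say that $D_t$ is *free of $U$* if it is almost surely a function of the covariates alone. In that case (2) holds for every $k$.

### 2.4 Necessity of partial linearity

**Theorem 1.** *Suppose Assumptions 1–4 hold.*

*(a) For $q+3\le t\le\tau$, PT$(t,t)$ holds if and only if $D_t$ is free of $U$.*

*(b) If $\tau\ge2q+3$, the following are equivalent: (i) parallel trends holds; (ii) PT$(t,t)$ holds for $t=1,\dots,\tau$; (iii) the model is partially linear.*

The proof is in Appendix A. Part (b) excludes both interactions of $U$ with covariates and changes in the effect of $U$ over time. It does so in every period, including baseline. There is no exceptional set of outcome functions, and no smoothness of $m_t$ is needed.

When $t\ge q+3$, the covariate $w_1$ enters PT$(t,t)$ through $\nu_{t-1}$ but not through $D_t$. Condition (2) then says that two fixed functions of $U$ are uncorrelated under a continuum of distributions. This is weaker than the usual premise of a completeness argument, because the mean of $D_t$ may change with $w_1$.

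The proof also uses the monotonicity of $p_t$ in $u$, and completeness cannot replace it. Suppose that $Z=e^{-U}$ takes the values $1,2,3$, with weights proportional to

$$\frac4{1+x},\qquad\frac1{1+2x},\qquad\frac4{1+3x}.$$

As $x>0$ varies, this is a complete family of logistic reweightings. Yet the functions with values $(0,1,-1)$ and $(1/4,3/4,1/2)$ are uncorrelated for every $x$. Their covariance is proportional to $(1+3x)-2(1+2x)+(1+x)=0$.

### 2.5 Observable implications

In general, parallel pre-trends are neither necessary nor sufficient for parallel trends (Kahn-Lang and Lang, 2020). In our model, with enough periods, they are necessary. With one further restriction for the last period, they are also sufficient.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $\tau\ge2q+3$. Parallel trends holds if and only if the observed data satisfy both of the following.*

*(O1) For $t=1,\dots,\tau-1$, almost surely,*

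$$\mathbb E[Y_t-Y_{t-1}\mid\overline W_{t+1},R_t=1]=\mathbb E[Y_t-Y_{t-1}\mid\overline W_{t+1},R_{t+1}=1].$$

*(O2) $\mathbb E[Y_\tau-Y_{\tau-1}\mid\overline W_\tau,R_\tau=1]$ is almost surely a function of $(W_2,\dots,W_\tau)$.*

*Proof.* Under parallel trends, Theorem 1 gives $D_t=b_t-b_{t-1}$. Both conditions then follow from (1), because $\tau-q-1\ge2$.

Conversely, (O1) and (1) say that for almost every $\overline w_t$,

$$\int\Big(D_t-\int D_t\,d\nu_t\Big)\,p_{t+1}(w_{t+1},u)\,\nu_t(du)=0$$

for almost every $w_{t+1}$. By Assumption 4 and Lemma 1 of Appendix A, $D_t$ is free of $U$ for $t<\tau$.

Let $c(w_2,\dots,w_\tau)$ be the function in (O2). For almost every $(w_2,\dots,w_\tau)$,

$$\int(D_\tau-c)\,p_1(w_1,u)\prod_{j=2}^\tau p_j(w_j,u)\,P_U(du)=0$$

for almost every $w_1$. Since $D_\tau$ does not involve $w_1$, Lemma 1 gives $D_\tau=c$. Every $D_t$ is therefore free of $U$, and parallel trends holds. ∎

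## 3 Counterexamples

### 3.1 Too few periods

**Theorem 3.** *Let $q\ge0$ and $\tau=\max(2,2q+1)$. There is a model satisfying Assumptions 1–4, with logistic selection and standard normal $U$, in which parallel trends holds but:*

*(a) $D_{q+2}$ is not free of $U$;*

*(b) $m_{q+2}$ is not a function of the covariates plus a function of $U$;*

*(c) the pre-trend condition (O1) fails at $t=q+1$.*

The threshold $q+3$ in Theorem 1(a) is therefore exact for every $q$. The threshold $2q+3$ in Theorems 1(b) and 2 is exact for $q=0$. For $q\ge1$ it could be lowered by at most one.

For $q=0$ the example has the form

$$m_0=u,\qquad m_1=u+\phi(w_1,u),\qquad m_2=\{1+G(w_2)\}\,u,$$

where $G$ is nonconstant and can be scaled to any size. The covariate thus modifies the effect of the confounder. Although $\phi$ does not involve $w_2$, it cancels the resulting imbalance for all values of $w_2$ at once. The identifying formula of IDR is correct in this model, even though pre-trends are not parallel. Appendix B gives the construction.

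### 3.2 The other restrictions

Since $q$ is arbitrary in Theorem 3, no number of periods suffices when outcomes may depend on the whole covariate history. Three other restrictions are needed in the same sense.

**Theorem 4.** *Let $q=0$ and let $\tau\ge3$ be arbitrary. Parallel trends can hold without partial linearity, under logistic selection and with normal confounders, if Assumptions 1–4 are relaxed in any one of the following ways:*

*(a) the covariates may take finitely many values;*

*(b) the potential covariates may depend on $U$;*

*(c) the last decision may depend on a second, independent confounder in place of $U$.*

The proof is in Appendix C.

## 4 The simulation design of Illenberger, Díaz and Renson

In that design the regime is to remain untreated, and $U$ is standard normal. Under the regime, the three covariates follow a nondegenerate Gaussian autoregression that does not involve $U$. The probability of starting treatment at time $t$ is the logistic function of

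$$\alpha_{0t}+\alpha_{1t}W_{1t}+\alpha_{2t}\cos W_{2t}+\alpha_{3t}W_{3t}^2+\alpha_{4t}U.$$

Here we read their "logit" as its inverse and set $A_0=0$, as their staggered discontinuation design requires. Assumptions 1, 3(L) and 4 hold whenever all $\alpha_{1t}$ and $\alpha_{4t}$ are nonzero.

IDR use two follow-up periods. Suppose the design is continued for a third, and the untreated outcome is replaced by any integrable $m_t(W_t,U)$ plus independent mean-zero noise. By Theorem 1, parallel trends holds if and only if $m_t(w,u)=b_t(w)+h(u)$ for all $t$. One may change their covariate terms and transform $U$, but no other change to these mean functions preserves the assumption. By Theorem 2, any other change also violates (O1) or (O2), and so is visible in the distribution of the observed data.

## 5 Discussion

Under Assumptions 1–4, parallel trends over at least $2q+3$ periods is the same assumption as an additive, time-constant effect of the confounder. In this setting, an analyst who doubts additivity cannot defend parallel trends by appealing to cancellation. In shorter panels, Theorem 3 shows that parallel trends can be strictly weaker.

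Our results concern exact parallel trends. They have no uniform approximate version without further conditions on $m_t$. With normal $U$, add $\sin(\omega U)$ to the last outcome of a partially linear model. Every discrepancy in parallel trends tends to zero as $\omega\to\infty$, by the Riemann–Lebesgue lemma, while the variance of the added term tends to $1/2$. The identifying formula can also equal $\mu_t$ by accident when parallel trends fails.

We have not settled the case $\tau=2q+2$ for $q\ge1$, or selection models outside Assumption 3, such as probit selection with continuous $U$. We also do not cover adjustment sets that contain lagged outcomes, which IDR allow.

## Appendix A: Proof of Theorem 1

The first lemma is a standard completeness statement.

**Lemma 1.** *Let $F$ be one of the three functions in Assumption 3, let $\alpha\ne0$, and let $M$ be a finite signed measure on $\mathbb R$. If $\int F(a+\alpha u)\,M(du)=0$ for uncountably many real $a$, then $M=0$.*

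*Proof.* Each $F$ is bounded and analytic on the strip $|\operatorname{Im}s|<1$, so the integral is analytic in $a$ on that strip. Its zeros have a finite accumulation point, so it vanishes identically. Differentiating in $a$ and taking Fourier transforms gives

$$\Big(\int e^{i\omega s}F'(s)\,ds\Big)\int e^{-i\omega\alpha u}\,M(du)=0\quad\text{for all real }\omega.$$

The logistic, Gumbel and normal characteristic functions have no real zeros. Hence the Fourier transform of $M$ vanishes. ∎

The second lemma is the main step.

**Lemma 2.** *Let $\rho$ be a nonzero finite measure on $\mathbb R$ and let $f\in L^1(\rho)$. Put $F_a(u)=F(a+\alpha u)$ and $p(u)=F(b+\beta u)$, where $\alpha,\beta\ne0$. Assume one of the following:*

- *(L) $F$ is logistic and $\int e^{\alpha u}\rho(du)<\infty$.*
- *(H) $F(s)=\exp(-e^{-s})$ and $\alpha=\beta$.*
- *(P) $F$ is normal and $\rho$ has finite support.*

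*If*

$$C(a)=\iint\{f(u)-f(u')\}\{p(u)-p(u')\}F_a(u)F_a(u')\,\rho(du)\rho(du')$$

*vanishes for uncountably many $a$, then $f$ is constant $\rho$-almost everywhere.*

*Proof.* Write $z=e^{-\alpha u}$ and $z'=e^{-\alpha u'}$.

*Case (L).* Since $F_a(u)=1/(1+e^{-a}z)$, for $u\ne u'$ we have

$$
F_a(u)F_a(u')=\frac{zF_a(u)-z'F_a(u')}{z-z'}.\tag{3}
$$

Define $\kappa(u,u')=\{p(u)-p(u')\}/(z-z')$ for $u\ne u'$, and $\kappa(u,u)=0$. This kernel is symmetric. Off the diagonal it is nonzero and of constant sign, because $p$ and $z$ are strictly monotone in $u$.

The function $p$ is bounded and Lipschitz, and

$$|z-z'|=\max(z,z')\,(1-e^{-|\alpha||u-u'|}).$$

Hence there is a constant $K$ such that

$$
|\kappa(u,u')|\le K/\max(z,z').\tag{4}
$$

Let

$$Lf(u)=\int\{f(u)-f(u')\}\,\kappa(u,u')\,\rho(du').$$

By (4), $z|\kappa|\le K$, so $zLf\in L^1(\rho)$. Substitute (3) into $C(a)$ and exchange $u$ and $u'$ in the second term. Both terms converge absolutely, and we obtain

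$$C(a)=2\int F_a(u)\,z\,Lf(u)\,\rho(du).$$

Lemma 1 now gives $Lf=0$ $\rho$-almost everywhere.

By (4) we also have $|\kappa|\le Ke^{\alpha u'}$. The moment condition therefore gives $\iint|f(u)||\kappa|\,d\rho\,d\rho<\infty$, and by symmetry the same holds with $f(u')$. We may thus symmetrize again:

$$
\begin{aligned}
0&=2\int\arctan f(u)\;Lf(u)\,\rho(du)\\
&=\iint\{f(u)-f(u')\}\{\arctan f(u)-\arctan f(u')\}\,\kappa(u,u')\,\rho(du)\rho(du').
\end{aligned}
$$

The last integrand has constant sign and is nonzero whenever $f(u)\ne f(u')$. So $f$ is constant almost everywhere.

*Case (H).* As in Lemma 1, $C$ is analytic and hence vanishes identically. Put $x=e^{-a}$ and $y=e^{-b}$, so that $F_a=e^{-xz}$ and $p=e^{-yz}$. Let

$$d(x)=\int fe^{-xz}\,d\rho\Big/\int e^{-xz}\,d\rho.$$

Expanding the product in $C(a)=0$ gives $d(x+y)=d(x)$ for all $x>0$. Hence $\int\{f-d(y)\}p^j\,d\rho=0$ for every integer $j\ge1$.

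The image under $p$ of the signed measure $\{f-d(y)\}p\,d\rho$ is carried by $[0,1]$ and has all moments zero, so it is zero. Since $p$ is positive and strictly monotone, $f=d(y)$ almost everywhere.

*Case (P).* Again $C$ vanishes identically. Order the atoms so that $\alpha u_1>\alpha u_2>\cdots$. Then $F_a(u_{i+1})/F_a(u_i)\to0$ as $a\to-\infty$.

Suppose $f$ is nonconstant, and let $j$ be the least index with $f(u_j)\ne f(u_1)$. Any pair $i<l$ with $f(u_i)\ne f(u_l)$ has $l\ge j$. Therefore, as $a\to-\infty$,

$$\frac{C(a)}{F_a(u_1)F_a(u_j)}\to2\{f(u_1)-f(u_j)\}\{p(u_1)-p(u_j)\}\,\rho(\{u_1\})\rho(\{u_j\})\ne0.$$

This is a contradiction. ∎

In what follows, Assumptions 1 and 4 let us interpret "almost everywhere" with respect to the product of the laws of $W_0^*,\dots,W_\tau^*,U$, and so apply Fubini's theorem. For almost every covariate history, each $m_t$ is $P_U$-integrable.

*Proof of part (a).* Sufficiency follows from (2). For necessity, let $t\ge q+3$. The function $D_t$ involves only $w_{t-q-1},\dots,w_t$ and $u$, so it does not involve $w_0$ or $w_1$. For almost every $(w_2,\dots,w_t)$, condition (2) with $k=t$ holds for almost every $w_1$. Fix such a vector and set

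$$f=D_t,\qquad p=p_t(w_t,\cdot),\qquad\alpha=\alpha_1,\qquad\rho(du)=\prod_{j=2}^{t-1}p_j(w_j,u)\,P_U(du).$$

The covariance in (2) is a positive multiple of $C\{\eta_1(w_1)\}$. By Assumption 4, $C$ has uncountably many zeros. Since $\rho\le P_U$, the other conditions of Lemma 2 follow from Assumption 3. Thus $f$ is constant $\rho$-almost everywhere. The measures $\rho$ and $P_U$ have the same null sets, so $D_t$ is free of $U$.

*Proof of part (b).* The implication (iii)⇒(i) follows from (2), and (i)⇒(ii) is immediate. Assume (ii), and put $\widetilde m_t=m_t-\int m_t\,dP_U$. By part (a),

$$\widetilde m_{q+2}=\widetilde m_{q+3}=\dots=\widetilde m_\tau\quad\text{almost everywhere}.$$

The function $\widetilde m_{q+2}$ involves the covariates $w_2,\dots,w_{q+2}$. The function $\widetilde m_{2q+3}$ involves the disjoint block $w_{q+3},\dots,w_{2q+3}$. Fixing the second block at a value outside a null set shows that $\widetilde m_{q+2}=h(u)$ almost everywhere, for an integrable $h$ with mean zero. Hence $\widetilde m_t=h$ for all $t\ge q+2$.

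We reach the earlier periods by backward induction. Suppose $\widetilde m_t=h$ for some $t\ge1$. Up to a term not involving $u$, the trend $D_t$ equals $f=h-\widetilde m_{t-1}$, which does not involve $w_t$. For almost every $\overline w_{t-1}$, PT$(t,t)$ therefore gives

$$\int\Big(f-\int f\,d\nu_{t-1}\Big)F\{\eta_t(w_t)+\alpha_tu\}\,\nu_{t-1}(du)=0$$

for almost every $w_t$. By Assumption 4 and Lemma 1, $f$ is almost everywhere constant in $u$. Its $P_U$-mean is zero, so $\widetilde m_{t-1}=h$. Taking $b_t=\int m_t\,dP_U$ proves (iii). ∎

## Appendix B: Proof of Theorem 3

Put $T=q+2$, and note that $T\le\tau$. Let $U\sim N(0,1)$ and let $X_0,\dots,X_\tau$ be Uniform$(0,1)$. If $q=0$, put $\xi=1$. If $q\ge1$, let $\xi$ be a fair random sign. All these variables are independent.

Set $W_{T-1}^*=(X_{T-1},\xi)$ and $W_k^*=X_k$ otherwise. Let $p_k=F(x_k+u)$ with $F$ logistic. Assumptions 1, 3 and 4 hold.

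**Construction of the outcomes.** Choose a nonzero smooth function $\gamma$ with compact support such that

$$\int\gamma(u)\,du=0\quad\text{and}\quad\int_0^1G(x)\,dx=0,\qquad\text{where }G(x)=\int F(x+u)\gamma(u)\,du.$$

Such a function exists because these are two linear conditions. By Lemma 1, $G$ has at most countably many zeros.

Given $x_1,\dots,x_{T-1}$, let $\nu(u)$ be the density of $\nu_{T-1}$, let $\overline u$ be its mean, and put $r(u)=(u-\overline u)\nu(u)$. Then

$$\int r(u)\,du=0,\qquad B(x):=\int F(x+u)r(u)\,du=\operatorname{Cov}_{\nu_{T-1}}\{U,F(x+U)\}>0.$$

We need a function whose logistic transform is the product $GB$. This is an instance of the convolution theorem for Stieltjes transforms (Srivastava and Tuan, 1995), and we derive the form we need. With $z=e^{-u}$ and $z'=e^{-u'}$, define for integrable Lipschitz $f$

$$Hf(u)=\lim_{\epsilon\downarrow0}\int_{|u-u'|>\epsilon}\frac{z}{z-z'}\,f(u')\,du'.$$

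In terms of $s=u'-u$, the kernel is $1/(1-e^{-s})$. It differs from the odd function $I(|s|\le1)/s$ by a bounded function. So the limit exists, and the truncated integrals are bounded by a constant times $\|f\|_1+\operatorname{Lip}(f)$, uniformly in $u$ and $\epsilon$.

Put $\ell=\gamma\,Hr+r\,H\gamma$. If $\chi\gamma$ and $\chi r$ are integrable, Fubini's theorem and dominated convergence give

$$\int\chi(u)\ell(u)\,du=\lim_{\epsilon\downarrow0}\iint_{|u-u'|>\epsilon}\frac{z\chi(u)-z'\chi(u')}{z-z'}\,\gamma(u)r(u')\,du\,du'.$$

For $\chi=1$ the fraction equals $1$. For $\chi(u)=e^{-u}$ it equals $z+z'$. For $\chi(u)=F(x+u)$ it equals $F(x+u)F(x+u')$, by (3). All three choices are allowed, since $r$ has Gaussian tails. As $\gamma$ and $r$ both integrate to zero, we obtain

$$
\int\ell(u)\,du=0,\qquad\int e^{-u}\ell(u)\,du=0,\qquad\int F(x+u)\ell(u)\,du=G(x)B(x).\tag{5}
$$

Now define

$$
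m_t=\begin{cases}u,&t\le T-2,\\[2pt] u+\xi\,\ell(u)/\nu(u),&t=T-1,\\[2pt] u+\xi\,G(x_T)\,u,&T\le t\le\tau,\end{cases}
$$

and let $Y_t^*$ equal $m_t$ plus independent standard normal noise.

**Assumption 2.** The $x_j$ range over a compact set. Uniformly in them, $\|r\|_1$, $\operatorname{Lip}(r)$ and $\overline u$ are bounded, and $\nu$ is bounded below on the support of $\gamma$. Since

$$\ell/\nu=\gamma\,Hr/\nu+(u-\overline u)H\gamma,$$

every $|m_t|$ is at most a constant times $1+|u|$. The outcomes are therefore integrable.

The function $m_{T-1}$ involves $w_1,\dots,w_{q+1}$, as memory $q$ allows. If $q=0$, then $m_2$ involves only $w_2$. If $q\ge1$ and $T\le t\le2q+1$, then $m_t$ involves only $w_{q+1}$ and $w_{q+2}$, and $t-q\le q+1$.

**Parallel trends.** The only nonzero trends are

$$D_{T-1}=\xi\,\ell/\nu,\qquad D_T=\xi\{G(x_T)u-\ell/\nu\}.$$

We check each decision time $k$.

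- For $k=T$, (5) gives $\operatorname{Cov}_{\nu_{T-1}}(D_T,p_T)=\xi\{G(x_T)B(x_T)-G(x_T)B(x_T)\}=0$. So PT$(T,T)$ holds.
- For $k=T-1$, the density of $\nu_{T-2}$ is proportional to $(1+e^{-x_{T-1}}e^{-u})\nu(u)$. By the first two equalities in (5), $D_{T-1}$ has mean zero under both $\nu_{T-1}$ and $\nu_{T-2}$. So PT$(T-1,T-1)$ holds. Since $\mathbb E[G(X_T)]=0$, we have $D_{T,T-1}=-D_{T-1}$, and PT$(T,T-1)$ holds too.
- The case $1\le k\le T-2$ occurs only if $q\ge1$. Averaging over $\xi$ then gives $D_{T-1,k}=D_{T,k}=0$.

**The three failures.** The function $G$ has mean zero on $[0,1]$ and is almost everywhere nonzero, so $G(X_T)$ is nondegenerate. Two histories that differ only in $x_T$, and have different values of $G(x_T)$, give trends $D_T$ that differ by a nonzero multiple of $u$. These trends cannot both be constant in $u$, which proves (a). The same comparison for $m_T$ proves (b). Finally, (5) gives

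$$\operatorname{Cov}_{\nu_{T-1}}(D_{T-1},p_T)=\xi\,G(x_T)B(x_T)\ne0$$

almost everywhere. By (1), this proves (c). ∎

## Appendix C: Proof of Theorem 4

Unless stated otherwise, $U$ is standard normal with density $\varphi$, the $X_k$ are independent Uniform$(0,1)$ variables independent of $U$, and $p_k=F(x_k+u)$ with $F$ logistic. Let $\xi$ be a fair sign independent of everything else. Set $W_\tau^*=(X_\tau,\xi)$ and $W_k^*=X_k$ for $k<\tau$. Take

$$m_t=u\quad(t<\tau),\qquad m_\tau=u+\xi f(u).$$

This model is not partially linear if $f$ is nonconstant. The only nonzero trend is $D_\tau=\xi f(U)$. Averaging over $\xi$ shows that PT$(\tau,k)$ holds for $k<\tau$. It remains to arrange PT$(\tau,\tau)$.

*(a)* Let the $X_k$ be independent Bernoulli$(1/2)$ variables. Then (2) imposes $2^\tau$ linear conditions on $f$. They have a nonzero smooth solution with compact support, which is necessarily nonconstant.

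*(b)* Given $U=u$, let $X_1,\dots,X_\tau$ be independent with density

$$\frac{1+e^{-x-u}}{1+ce^{-u}}\quad\text{on }[0,1],\qquad c=1-e^{-1}.$$

The product of this density and $F(x+u)$ does not involve $x$. Given the covariates and $R_\tau=1$, the density of $U$ is therefore proportional to $\lambda(u)=\varphi(u)(1+ce^{-u})^{-\tau}$. Given the covariates and $R_{\tau-1}=1$, it is proportional to $\lambda(u)(1+e^{-x_\tau-u})$.

Choose a nonzero smooth $f$ with compact support such that

$$\int f(u)\lambda(u)\,du=\int f(u)e^{-u}\lambda(u)\,du=0.$$

Both sides of PT$(\tau,\tau)$ are then zero.

*(c)* Let $U'$ be a standard normal variable independent of everything else. Add $u'$ to every $m_t$, set $p_\tau=F(x_\tau+u')$, and take $f(u)=u$. Given the covariates and $R_{\tau-1}=1$, the variables $U$ and $U'$ remain independent. Conditioning further on $R_\tau=1$ therefore leaves the law of $U$ unchanged, and PT$(\tau,\tau)$ holds. ∎
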